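# A SHORT PROOF OF CONSISTENCY IN SEMIPARAMETRIC MODEL SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Wang and Zheng showed that the criteria $AIC^*$ and $AICC^*$ select the linear part of a partly linear spline model consistently. We give a short proof of this theorem. The errors are projected once, onto the span of the true mean and all candidate models. This space has dimension $o(n)$, and Pythagoras' theorem then replaces the uniform probability bounds of the original argument. We keep their setting: a fixed design, a fixed number of candidate predictors, a small class of knot sets, separation of the incorrect models, and two stability conditions on the selected knots. The i.i.d. errors need only have mean zero and finite positive variance, instead of being sub-Gaussian. We also give a short proof of their efficiency theorem under its original conditions, which include a finite twelfth moment.

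**Key words.** $AIC$, $AICC$, partly linear model, consistency, orthogonal projection.

## 1 Introduction

A partly linear model lets one covariate act through an unknown curve while the others act linearly (cf. [1]). The observations are

$$Y_i=X_{0i}'\beta_0+g_0(T_i)+\varepsilon_i,\qquad 1\le i\le n, \tag{1.1}$$

where $X_{0i}$ and $T_i\in[0,1]$ are nonrandom, and the errors are i.i.d. with mean zero and variance $\sigma_0^2\in(0,\infty)$. To fit (1.1) by regression splines, one must choose both the linear predictors and the knots.

The two choices call for different penalties. In linear regression, a penalty of $\log n$ per parameter identifies a true model of fixed dimension (see [2] and [3]). A penalty of 2 per parameter is efficient when every candidate is only an approximation (see [4] and [5]). Following a suggestion by a referee of [6], Shi, Wang and Zheng in [7] studied the mixed criteria

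$$AIC^*=n\log\hat\sigma^2+p\log n+2N,\qquad AICC^*=AIC^*+\frac{2(N+1)(N+2)}{n-N-2}.$$

Here $p$ counts the linear predictors, $N$ counts the spline coefficients, and $\hat\sigma^2$ is the mean squared residual. Their main theorem says that, under six assumptions and with sub-Gaussian errors, the selected linear part is the true one with probability tending to one. They also obtained an efficiency theorem.

Consistency has since been proved for other procedures. Bunea in [8] used a penalty that multiplies the two dimensions, Huang and Yang in [9] used $BIC$ for additive autoregressions, and Dong, Gao and Tong in [10] combined a penalty with cross-validation. For the theorem of [7] itself we know of no proof other than the original one. It expands each residual sum of squares and bounds a linear form and a quadratic form in the errors uniformly over the candidates, by a Chernoff bound and two union bounds.

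In this paper we show that these uniform estimates are unnecessary. The assumptions already force the span of all the candidates to have dimension $o(n)$. The law of large numbers and one expectation therefore control every candidate at once.

The idea adapts the classical comparison with the full model in linear regression (cf. [3] and [5]). The spline spaces are not nested, so their span plays the part of the full model. Adjoining the direction of the true mean is a familiar device, used one model at a time in [8] and [11]. Excluding underfitted models through consistency of the selected fit also appears in [8]. Our treatment of overfitted models is essentially that of [7], and our efficiency proof is a shortened form of the scheme in [4], [5] and [7].

Section 2 states the results and Section 3 proves them. Two lemmas are proved in Section 4. No result of [7] is used.

## 2 Main Results

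Write $Y=\mu+\varepsilon$ for (1.1) in vector form, and put $\|v\|_n^2=\|v\|^2/n$ for $v\in R^n$.

There are $\bar p$ candidate predictors, with $\bar p$ fixed, and $\Lambda_1$ is the class of their subsets. For a partition $0=s_0<\cdots<s_k=1$, let $\pi_1,\dots,\pi_N$, $N=k+m$, be the normalized B-splines of fixed degree $m\ge1$. Let $\kappa_k$ denote the partition in which $s_i$, $0<i<k$, is an $i/k$ quantile of the design. That is, at most $ni/k$ design points are $<s_i$ and at least $ni/k$ are $\le s_i$. The class $\Lambda_2$ of knot sets is a nonrandom class of partitions with at most $k_n$ cells, and it contains $\kappa_{k_n}$. This includes the classes of quantile partitions used in [7].

For $\lambda=(\lambda_1,\lambda_2)\in\Lambda=\Lambda_1\times\Lambda_2$, let $S(\lambda)\subset R^n$ be spanned by the predictors in $\lambda_1$ and the B-splines of $\lambda_2$, evaluated at the design. Let $H(\lambda)$ be the orthogonal projection onto $S(\lambda)$. Then $\hat\sigma^2(\lambda)=\|Y-H(\lambda)Y\|_n^2$.

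As in [7], $\hat\lambda_2(\lambda_1)$ is the knot set selected for $\lambda_1$, and the selected model $\hat\lambda=(\hat\lambda_1,\hat\lambda_2(\hat\lambda_1))$ minimizes the criterion over $\Lambda$. Let $\Lambda_1^0$, which does not depend on $n$, consist of the correct subsets, namely those whose span contains $(X_{0i}'\beta_0)_{i\le n}$. If it is nonempty, then by Assumption 1 below it has a member $\lambda_1^0$ contained in all the others.

**Definition 1** A criterion is consistent if $P\{\hat\lambda_1=\lambda_1^0\}\to1$.

The following are the assumptions of [7], with the same numbering, after deleting the parts we do not need.

**Assumption 1** For each $\lambda\in\Lambda$, the $p+N$ vectors spanning $S(\lambda)$ are linearly independent.

**Assumption 2** $k_n\to\infty$ and $\#(\Lambda_2)k_n=o(n)$.

**Assumption 3** $g_0$ is continuous on $[0,1]$.

**Assumption 4** There is $c_0>0$ such that, for large $n$, $\|\mu-H(\lambda)\mu\|_n^2\ge c_0$ whenever $\lambda_1\notin\Lambda_1^0$ and $\lambda_2\in\Lambda_2$.

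**Assumption 5** For each $\lambda_1\in\Lambda_1^0$, $N(\hat\lambda_2(\lambda_1))-N(\hat\lambda_2(\lambda_1^0))=o_P(\log n)$.

**Assumption 6** For each $\lambda_1\in\Lambda_1^0$, $n\{\hat\sigma^2(\lambda_1,\hat\lambda_2(\lambda_1))-\hat\sigma^2(\lambda_1^0,\hat\lambda_2(\lambda_1^0))\}=o_P(\log n)$.

**Theorem 1** *In model (1.1), suppose that $\Lambda_1^0$ is nonempty and Assumptions 1–6 hold. Then $AIC^*$ is consistent.*

**Remark 1** Sub-Gaussian errors in the sense of [7] have mean zero and finite variance, and $\sigma_0^2>0$ is implicit there. So Theorem 1 contains Theorem 1 of [7]. We have also dropped the bound on the Gram matrix of the true predictors, the differentiability of $g_0$, and the upper bound in Assumption 4. Assumptions 5 and 6 are strong conditions on the selected knots, and they remain hypotheses here, as in [7].

**Remark 2** The knots may be found by a stepwise search, as suggested in [7], in which case $\hat\lambda$ need not be a global minimizer. The proof of Theorem 1 needs only two properties:

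- $\hat\lambda_1$ minimizes the criterion among the models $(\lambda_1,\hat\lambda_2(\lambda_1))$.
- $\hat\lambda$ scores no worse than some $(\lambda_1^0,\kappa_k)\in\Lambda$, where $k$ may be random and $k\to\infty$ in probability.

The second follows from the first if $\hat\lambda_2(\lambda_1^0)$ is itself such a partition, which is how it is treated in the proof of Lemma 4 of [7].

For efficiency, let $U_n(\lambda)=\|H(\lambda)Y-\mu\|_n^2$ and $L_n(\lambda)=EU_n(\lambda)$. Let $\bar U_n$ and $\bar L_n$ be obtained from them by adding $p(\log n-2)\sigma_0^2/n$.

**Theorem 2** *Suppose that Assumptions 1–3 hold and that*

$$\sup_n\sum_{\lambda_2\in\Lambda_2}N(\lambda_2)^{-3}<\infty,\qquad E\varepsilon_1^{12}<\infty,\qquad \min_{\lambda\in\Lambda}nL_n(\lambda)\to\infty .$$

*Then the model selected by $AIC^*$ satisfies the following.*

(i) *$\bar L_n(\hat\lambda)/\min_\lambda\bar L_n(\lambda)\to1$ in probability, whether or not $\Lambda_1^0$ is empty.*

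(ii) *If $\Lambda_1^0$ is nonempty, then $L_n(\hat\lambda)=o_P(1)$.*

**Corollary** *Under the same conditions, (i) and (ii) hold with $\bar U_n$ and $U_n$ in place of $\bar L_n$ and $L_n$.*

**Theorem 3** *Theorems 1 and 2 and the Corollary hold for $AICC^*$, with the selected models and knots taken to be those of $AICC^*$.*

## 3 Proof of Theorems

We treat both criteria together, so that Theorem 3 is proved along with the other results. Write

$$C(\lambda)=n\log\hat\sigma^2(\lambda)+a(\lambda),\qquad a(\lambda)=p\log n+\phi(N),$$

where $\phi(N)=2N$ for $AIC^*$ and $\phi(N)=2n(N+1)/(n-N-2)-2$ for $AICC^*$. In both cases $\phi(0)\to0$, and $\phi'\to2$ uniformly on $[0,k_n+m]$ because $k_n=o(n)$. Hence, for large $n$ and uniformly over the candidates,

$$0\le a(\lambda)=o(n),\qquad |\phi(N)-\phi(\tilde N)|\le3|N-\tilde N|,\qquad \phi(N)=(2+o(1))N. \tag{3.1}$$

Theorem 1 needs only the following deterministic fact, proved in Appendix A.

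**Lemma 1** *Let $g_0$ be continuous. If $\lambda^*=(\lambda_1^0,\kappa_k)$, then $\|\mu-H(\lambda^*)\mu\|_n\to0$ as $k\to\infty$, uniformly in $n$ and the design.*

The next lemma, proved in Appendix B, is used only for Theorem 2 and the Corollary. Suppressing the argument $\lambda$, put

$$r=(I-H)\mu,\qquad d=\operatorname{tr}H=p+N,\qquad Q=\varepsilon'H\varepsilon-\sigma_0^2d,\qquad \ell=nL_n=\|r\|^2+\sigma_0^2d.$$

**Lemma 2** *Under the conditions of Theorem 2, $\max_{\lambda\in\Lambda}(|Q|+|r'\varepsilon|)/\ell=o_P(1)$.*

**Proof of Theorem 1**

*Step 1 (one projection).* Let $V$ be the span of $\mu$ and all the spaces $S(\lambda)$, and let $G$ be the orthogonal projection onto $V$. This space is nonrandom, and by Assumption 2

$$\dim V\le1+\bar p+\#(\Lambda_2)(k_n+m)=o(n).$$

Thus $E\|G\varepsilon\|_n^2=\sigma_0^2\dim V/n\to0$. By the law of large numbers,

$$s^2:=\|(I-G)\varepsilon\|_n^2=\|\varepsilon\|_n^2-\|G\varepsilon\|_n^2\to\sigma_0^2\quad\text{in probability}.$$

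Since $\mu+G\varepsilon-H(\lambda)Y\in V$, Pythagoras' theorem gives, for every $\lambda$,

$$\hat\sigma^2(\lambda)=s^2+\|\mu+G\varepsilon-H(\lambda)Y\|_n^2\ \ge\ s^2. \tag{3.2}$$

*Step 2 (no underfitting).* Take $\lambda^*=(\lambda_1^0,\kappa_{k_n})$, or the comparison model of Remark 2. From $C(\hat\lambda)\le C(\lambda^*)$, the triangle inequality, (3.1) and Lemma 1,

$$\hat\sigma^2(\hat\lambda)\le e^{a(\lambda^*)/n}\big(\|\varepsilon\|_n+\|\mu-H(\lambda^*)\mu\|_n\big)^2=\sigma_0^2+o_P(1).$$

So (3.2) forces $\|\mu+G\varepsilon-H(\hat\lambda)Y\|_n=o_P(1)$. As $H(\hat\lambda)\mu$ is the point of $S(\hat\lambda)$ nearest to $\mu$,

$$\|\mu-H(\hat\lambda)\mu\|_n\le\|\mu-H(\hat\lambda)Y\|_n\le\|G\varepsilon\|_n+o_P(1)=o_P(1).$$

Assumption 4 now gives $P\{\hat\lambda_1\in\Lambda_1^0\}\to1$.

*Step 3 (no overfitting).* Fix $\lambda_1\in\Lambda_1^0$ other than $\lambda_1^0$. Put $\lambda=(\lambda_1,\hat\lambda_2(\lambda_1))$ and $\lambda^0=(\lambda_1^0,\hat\lambda_2(\lambda_1^0))$. The model $\lambda$ has at least one more predictor than $\lambda^0$, and the logarithm has Lipschitz constant $s^{-2}$ on $[s^2,\infty)$. By (3.1), (3.2) and Assumptions 5 and 6,

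$$C(\lambda)-C(\lambda^0)\ge\log n-\frac{n|\hat\sigma^2(\lambda)-\hat\sigma^2(\lambda^0)|}{s^2}-3|N(\lambda)-N(\lambda^0)|=(1-o_P(1))\log n .$$

Hence $P\{\hat\lambda_1=\lambda_1\}\to0$. There are at most $2^{\bar p}$ such $\lambda_1$, and the theorem follows. ∎

**Proof of Theorem 2 and the Corollary** All remainders below are uniform in $\lambda$. Let $n\ge8$ and put

$$R=n\bar L_n=\big(\|r\|^2-\sigma_0^2d\big)+\sigma_0^2(p\log n+2N).$$

The first term is at most $\ell$ in absolute value, and $\ell\le R$. The second term is therefore at most $2R$. By Lemma 2,

$$n\hat\sigma^2-\|\varepsilon\|^2=\|r\|^2-\sigma_0^2d+2r'\varepsilon-Q=\|r\|^2-\sigma_0^2d+o_P(R).$$

By (3.1) and the law of large numbers, $e^{a/n}=1+o(1)$ and

$$\|\varepsilon\|^2(e^{a/n}-1)=(1+o_P(1))\,\sigma_0^2(p\log n+2N).$$

Consequently

$$ne^{C/n}-\|\varepsilon\|^2=e^{a/n}\big(n\hat\sigma^2-\|\varepsilon\|^2\big)+\|\varepsilon\|^2(e^{a/n}-1)=R\,(1+o_P(1)).$$

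The left side is minimized at $\hat\lambda$, which proves (i).

For (ii), take $\lambda^*=(\lambda_1^0,\kappa_{k_n})$. By (i) and Lemma 1,

$$L_n(\hat\lambda)\le\bar L_n(\hat\lambda)\le(1+o_P(1))\bar L_n(\lambda^*)=o_P(1).$$

Finally, $n(U_n-L_n)=n(\bar U_n-\bar L_n)=Q$. By Lemma 2, both $U_n/L_n$ and $\bar U_n/\bar L_n$ tend to one in probability, uniformly in $\lambda$. This gives the Corollary. ∎

**Remark 3** The argument also avoids two statements of [7] that need correction.

- Lemma 2 there asserts that $\varepsilon'(I-H)\mu=o_P(\log n)$. For normal errors and an incorrect model, this variable is normal with variance at least $\sigma_0^2c_0n$. Only the bound $o_P(n)$ is needed in [7].
- The uniform approximation bound (2.1) there needs a condition on the design. It fails, for example, when $g_0(t)=e^t$ and every $T_i\le1/2$. Our Lemma 1 measures the error at the design points and needs no such condition.

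## 4 Appendices

**Appendix A**

**Proof of Lemma 1** We use the usual local spline approximant and the basic properties of B-splines (cf. [12]). The $\pi_j$ are nonnegative and sum to one on $[0,1]$. Each $\pi_j$ vanishes outside an interval $I_j$ made up of at most $m+1$ cells, and the lengths satisfy $\sum_j|I_j|\le m+1$.

The cell $[s_{i-1},s_i]$ lies in $(s_{i-2},s_{i+1})$, where $s_{-1}=-\infty$ and $s_{k+1}=\infty$. So it contains at most $3n/k$ design points, and each $I_j$ contains at most $3(m+1)n/k$.

Choose $t_j\in I_j$ and put $f=\sum_jg_0(t_j)\pi_j$. Given $\eta>0$, uniform continuity provides a constant $A$ with $(g_0(t)-g_0(u))^2\le\eta+A|t-u|$ on $[0,1]^2$. By Jensen's inequality,

$$(g_0(t)-f(t))^2\le\sum_j\pi_j(t)(g_0(t)-g_0(t_j))^2\le\eta+A\sum_j|I_j|\,1\{t\in I_j\}.$$

The vector with entries $X_{0i}'\beta_0+f(T_i)$ lies in $S(\lambda^*)$. Averaging over the design therefore gives

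$$\|\mu-H(\lambda^*)\mu\|_n^2\le\eta+3A(m+1)^2/k .$$

Let $k\to\infty$ and then $\eta\to0$. ∎

**Appendix B**

**Proof of Lemma 2** The proof is a truncated form of the moment method of [13] and [4]. Write $|\xi|_q=(E|\xi|^q)^{1/q}$. For martingale differences $D_i$ and $q\ge2$, Burkholder's square function inequality [14], followed by Minkowski's inequality, gives

$$\Big|\sum_iD_i\Big|_q^2\le c_q\sum_i|D_i|_q^2, \tag{4.1}$$

where $c_q$ depends only on $q$.

Split $\varepsilon_i^2-\sigma_0^2=u_i+v_i$, where $u_i$ and $v_i$ are the centered versions of $\varepsilon_i^21\{|\varepsilon_i|\le M\}$ and $\varepsilon_i^21\{|\varepsilon_i|>M\}$. Then $u_i$ is bounded, and $|v_1|_6\to0$ as $M\to\infty$. With $H=(h_{ij})$,

$$Q=\sum_ih_{ii}u_i+2\sum_i\varepsilon_i\sum_{j<i}h_{ij}\varepsilon_j+\sum_ih_{ii}v_i .$$

We have $\sum_{i,j}h_{ij}^2=d\le\ell/\sigma_0^2$ and $\|r\|^2\le\ell$. By (4.1), $r'\varepsilon$ and the first two terms of $Q$ have $L^{12}$ norm $O(\sqrt\ell)$ for fixed $M$. For the double sum, apply (4.1) twice and use the independence of $\varepsilon_i$ from the inner sum. The last term of $Q$ has $L^6$ norm at most a constant times $|v_1|_6\sqrt\ell$.

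Since $\ell\ge\sigma_0^2N$ and $\#(\Lambda_1)=2^{\bar p}$, the sums $\sum_\lambda\ell^{-3}$ are bounded by a constant $K$. For $\delta>0$, Markov's inequality now gives

$$P\Big\{\max_\lambda\frac{|Q|+|r'\varepsilon|}{\ell}>\delta\Big\}\le B_M\sum_\lambda\ell^{-6}+B|v_1|_6^6\sum_\lambda\ell^{-3}\le\frac{B_MK}{(\min_\lambda\ell)^3}+BK|v_1|_6^6 .$$

Here $B_M$ and $B$ do not depend on $n$, and $B$ does not depend on $M$. Let $n\to\infty$ and then $M\to\infty$. ∎
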